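# When Good Predictors Can Be Made Good Controllers: A Minimax Theory of the Prediction–Control Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoding model can predict a neuron accurately and still misjudge the effect of the stimuli it synthesizes. Wang et al. (2026) explained this dissociation for ridge regression in a linear Gaussian model: at leading order, the penalty that is best for prediction does not calibrate control. We determine how much of the dissociation remains when every learning procedure is allowed. The gap between predicted and true gain is a derivative of prediction error along a diffusion defined by the input distribution, so on the diffusion path the two optima coincide. Building on this identity, we show that when the input distribution is known, $O(1/(\delta\varepsilon^2))$ held-out samples reduce the control error of any informative student to $\varepsilon^2$ and raise its prediction error by at most $\delta$. The bound does not depend on the dimension, the spectrum or the feature map. It covers non-Gaussian inputs and, for small accentuation steps, nonlinear teachers and students. A lower bound shows that the remaining trade-off is unavoidable. In the linear Gaussian model with held-out error $E_{val}$ and any covariance of condition number $\chi\ge\varepsilon/\delta$, the optimal sample size is of order $E_{val}/[\varepsilon^2(\delta+1/\chi)]$.

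## 1 Introduction

Model-based control moves an image along the input gradient of an encoding model and expects the neuron to follow the model's prediction (Bashivan et al., 2019; Walker et al., 2019). Models of similar accuracy differ widely in whether this expectation is met (Prince et al., 2026).

Wang et al. (2026) gave a regression theory of this effect. Their central result (Prop. 2 there) shows that the prediction-optimal and control-optimal ridge penalties solve different equations, and computes the control error left by cross-validation. They also construct feature maps with the same prediction error and arbitrarily different control (Prop. 4 there). These results concern ridge regression with a linear teacher and Gaussian inputs, and the tuning conditions hold at leading order in a proportional limit. They leave open whether some other estimator can do well on both criteria, and at what cost.

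Our contributions are:

- **(i)** an exact formula for the control error at a prediction optimum of any regularization path, and a path on which this error vanishes (Sec. 3);
- **(ii)** a finite-sample procedure that calibrates an arbitrary student while nearly preserving its accuracy, uniformly over feature maps and spectra (Sec. 4);
- **(iii)** a lower bound for all procedures, which together with the upper bounds gives the optimal trade-off as a function of the covariance (Sec. 5).

The lower bound extends the dissociation from ridge to every estimator. The upper bound reduces it from constant size to order $n^{-1/2}$. All proofs are in the appendix.

**Related work.** The control metric and the linear model are those of Wang et al. (2026), the closest earlier work. We know of no previous minimax analysis of this metric. Offline optimization also smooths or penalizes a surrogate before following its gradient (Trabucco et al., 2021; Yu et al., 2021).

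In probabilistic forecasting, miscalibration can be converted into a reduction of loss (Hébert-Johnson et al., 2018; Błasiok et al., 2023), and Hu et al. (2026) give optimal bounds for recalibrating an online forecaster at small excess loss. We borrow this viewpoint. Control error, however, is a ratio that can be dominated by directions the data barely explore, so small residual correlations do not bound it. Gleser & Hwang (1987) describe the difficulty of such ratios. Bastani et al. (2025) give up performance to obtain a policy whose effect can be measured, and our construction makes a similar exchange.

Several of our tools are standard: the energy identity for diffusions (Bakry et al., 2014), estimation of derivatives through integration by parts (Stoker, 1986), stopping at the noise level (Morozov, 1966), medians of means (Lugosi & Mendelson, 2019), chaining of robustly estimated increments (Bartl & Mendelson, 2025), and two-point lower bounds (Tsybakov, 2009).

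## 2 Prediction and control as two inner products

**Teacher and student.** Inputs $\mathbf x\in\mathbb R^d$ have a known law $P$. Let $H$ be a closed subspace of the centered functions in $L^2(P)$, with inner product $\langle u,v\rangle=\mathbb E[u(\mathbf x)v(\mathbf x)]$. The teacher is $f^\star(\mathbf x)=\mathbb E[y\mid\mathbf x]\in H$, with signal variance $S=\|f^\star\|^2$. A student $g\in H$ has prediction error $E_{gen}(g)=\|g-f^\star\|^2$.

**Control error.** Accentuation moves a seed $\mathbf x$ to $\mathbf x+\alpha\nabla g(\mathbf x)$. Averaged over natural seeds, the true and predicted responses change at $\alpha=0$ at the rates $N$ and $D$ below. They define the control error:

$$
N(g)=\mathbb E[\nabla g^\top\nabla f^\star],\qquad D(g)=\mathbb E[\nabla g^\top\nabla g],\qquad e_{acc}(g)=\Big(1-\frac{N(g)}{D(g)}\Big)^2. \tag{1}
$$

We set $e_{acc}(0)=1$, so the zero student counts as a failure. For linear functions with weights $\hat\beta$ and $\beta^\star$, we have $N=\hat\beta^\top\beta^\star$ and $D=\hat\beta^\top\hat\beta$ at every step size. In that case $e_{acc}$ is exactly the metric $E_{acc}/S$ of Wang et al.

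**Assumption A (modes).** The space $H$ has a finite or countable orthonormal basis $(\phi_k)$, and there are numbers $0<a_1\le a_2\le\cdots$, such that

$$\mathbb E[\nabla u^\top\nabla v]=\sum_k a_ku_kv_k,\qquad u_k:=\langle u,\phi_k\rangle,$$

whenever $\sum_k a_ku_k^2$ and $\sum_k a_kv_k^2$ are finite. This sum is finite for the teacher.

Define $A\phi_k=a_k\phi_k$. Whenever $Ag\in H$, the calibration gap is

$$
h(g):=D(g)-N(g)=\langle Ag,\,g-f^\star\rangle. \tag{2}
$$

Assumption A covers three settings.

1. **Linear functions**, for any centered $P$ with covariance $\Sigma=\sum_k s_k\mathbf u_k\mathbf u_k^\top\succ0$. Here $\phi_k(\mathbf x)=\mathbf u_k^\top\mathbf x/\sqrt{s_k}$ and $a_k=1/s_k$, so $A$ acts on weights as $\Sigma^{-1}$.
2. **All centered functions, with Gaussian inputs.** The modes are products of Hermite polynomials in the whitened coordinates.
3. **All centered functions, with an input density bounded above and away from zero on the pixel cube.** The modes exist because the Sobolev space $H^1$ embeds compactly in $L^2$.

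By the *linear Gaussian model* we mean the first setting with $P=\mathcal N(0,\Sigma)$ and independent $\mathcal N(0,\sigma^2)$ response noise.

## 3 The diffusion path: where the two optima coincide

Prediction is stationary along a path when the error $g-f^\star$ is orthogonal to the velocity of the path. By Eq. 2, control is calibrated when the same error is orthogonal to $Ag$. Comparing these two directions describes the dissociation exactly.

**Proposition 1** (Control error at a prediction optimum). *Suppose Assumption A holds, $g\ne0$ and $Ag\in H$.*

1. *The calibration gap is a derivative of prediction error:*
$$h(g)=-\tfrac12\,\tfrac{d}{dt}E_{gen}(e^{-tA}g)\big|_{t=0+}. \tag{3}$$
2. *Let a differentiable path pass through $g$ with velocity $w\ne0$, and let $w_\perp$ be the component of $Ag$ orthogonal to $w$. If $E_{gen}$ is stationary along the path at $g$, then $h(g)=\langle w_\perp,g-f^\star\rangle$. In finite dimension, stationarity implies calibration for every teacher if and only if $w$ is parallel to $Ag$.*
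3. *If $H$ is finite-dimensional and $E_{gen}(f)<S$, then $t\mapsto E_{gen}(e^{-tA}f)$ attains its minimum on $\mathbb R$. Every minimizer has zero control error.*

(Proof: App. A.)

The ridge path has velocity $-(\hat\Sigma+\lambda I)^{-1}\hat\beta$, whereas $Ag$ has weight $\Sigma^{-1}\hat\beta$. Part 2 is therefore a finite-sample counterpart of the residual in Prop. 2 of Wang et al. Part 3 shows that a miscalibrated linear student can be improved on both criteria at once. If $\Sigma$ is an inverse Laplacian, the usual idealization of natural images, then for $t>0$ the map $e^{-tA}$ is a Gaussian blur of the weight image.

## 4 Finite samples: calibrating an arbitrary student

Proposition 1 uses the true prediction error. We now start from a fixed student $f\in H$, fitted in any way on other data, and observe $n$ independent pairs $(\mathbf x_i,y_i)$.

**Assumption B (residuals).** For all $u\in H$, $\ \mathbb E[u(\mathbf x)^2(y-f(\mathbf x))^2]\le\nu^2\|u\|^2$.

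This holds whenever $\mathbb E[(y-f(\mathbf x))^2\mid\mathbf x]\le\nu^2$. In the linear Gaussian model it holds with $\nu^2=\sigma^2+3E_{gen}(f)$.

Write $\ell(g)=(E_{gen}(g)-E_{gen}(f))_+$ for the prediction loss relative to $f$. We seek a data-dependent student $g$ with

$$
\mathbb E\,\ell(g)\le\delta\qquad\text{and}\qquad\mathbb E\,e_{acc}(g)\le\varepsilon^2. \tag{4}
$$

**Theorem 2** (Calibration for every spectrum and feature map). *There is a universal constant $C$ with the following property. For $\delta>0$ and $0<\varepsilon\le1$, there is a deterministic procedure, using only $P$, $H$, $f$, $\delta$, $\varepsilon$ and the sample, that satisfies Eq. 4 whenever Assumptions A and B hold, $E_{gen}(f)\le S-\delta$, and*

$$
n\ge C\Big(1+\frac{\nu^2}{\delta\varepsilon^2}\Big). \tag{5}
$$

(Proof: Apps. B, C.)

**Why tuning the diffusion time is not enough.** The control slope is $\langle Ag,f^\star\rangle/D(g)$. Its sample estimate has error of order $\nu\|Ag\|/(\sqrt n\,D(g))$. This can be arbitrarily large, because a component too small to affect validation can dominate the gradient. The procedure must therefore produce a student whose slope can be measured. It has three steps.

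1. **Cut.** Find a mode $J$ such that discarding the modes above it costs $O(\delta)$, while the modes from $J$ onward still carry detectable signal.
2. **Diffuse.** Move the modes below $J$ along the diffusion path until their estimated calibration gap reaches the noise level.
3. **Anchor.** Replace the modes from $J$ onward by a calibrated component with predicted gain at least of order $a_J\delta$. This keeps the denominator of the slope large.

The detectable signal may be spread thinly over many spectral scales. The anchor pools it by applying $A^{-1}$, which gives all these scales equal weight in the true gain. It then balances the resulting under-prediction by enlarging the coefficient of mode $J$. For this reason Eq. 5 contains no factor for the number of scales.

**Corollary 3** (Removing the ridge residual). *In the linear Gaussian model, condition on any pixel-space or feature-space ridge fit $f$ with $R^2_{gen}:=1-E_{gen}(f)/S>0$. Let $E_{val}\ge E_{gen}(f)+\sigma^2$. Given $n\ge C(1+E_{val}/[S(R^2_{gen})^2])$ further samples, a suitable choice of $\delta$ and $\varepsilon$ gives*

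$$
\frac{\mathbb E\,\ell(g)}S+\mathbb E\,e_{acc}(g)\le C\sqrt{\frac{E_{val}}{nS}},
$$

*where $C$ is universal.* (Proof: App. C.4.)

The bound does not involve the feature map, so it is uniform over the gauge family of Wang et al. In their proportional limit, one can hold out a growing number of samples that is a vanishing fraction of the data. The limiting aspect ratio is then unchanged. As long as $R^2_{gen}$ stays away from zero and $E_{val}/S$ stays bounded, one student is asymptotically as accurate as cross-validated ridge and has vanishing control error. Their Prop. 2 shows that a single ridge penalty generally cannot achieve both.

## 5 The optimal trade-off: noise, data and anisotropy

Consider the linear Gaussian model with $d\ge2$ and condition number $\chi=s_1/s_d$. Fix $E_{val}>0$. Call a triple $(f,f^\star,\sigma)$ *admissible* if

$$
S\ge1,\qquad E_{gen}(f)\le S/2,\qquad E_{gen}(f)+\sigma^2\le E_{val}.
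$$

The first condition fixes units, and the second says that $f$ is a good predictor. Let $n^\star$ be the least sample size at which some procedure returns a linear student satisfying Eq. 4 for every admissible triple. The procedure may be randomized and may use $f$, $\Sigma$, $E_{val}$, $\delta$ and $\varepsilon$.

**Theorem 4** (The prediction–control trade-off). *There are universal constants $c,C>0$ such that the following holds for every $\Sigma\succ0$. If $0<\delta\le1/2$, $0<\varepsilon\le1/60$ and*

$$
n_0:=\frac{E_{val}}{\varepsilon^2(\delta+1/\chi)}\ge C,
$$

*then*

$$
c\,n_0\log\Big(2+\frac{\varepsilon^2}{\chi\delta}\Big)\le n^\star\le C\,n_0\log\Big(2+\frac{\varepsilon}{\chi\delta}\Big). \tag{6}
$$

*In particular, $n^\star=\Theta(n_0)$ whenever $\chi\delta\ge\varepsilon$.* (Proof: App. D.)

The two bounds also match when $\chi\delta\le\varepsilon^3$. In the remaining window they differ by at most a factor $O(\log(1/\varepsilon))$.

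**Anisotropic inputs.** If $\chi\ge1/\delta$, the best achievable tolerances satisfy

$$
\delta\cdot\varepsilon^2=\Theta(E_{val}/n).
$$

The image covariance used by Wang et al. has $\chi\approx10^7$, so this is the relevant regime for natural images. Setting $\delta=\varepsilon^2$ shows that the rate in Corollary 3 is optimal there.

**Learning from scratch.** The lower bound uses only two teachers, both in the span of two principal components. It applies to any estimator with mean prediction error at most $\delta$ and mean control error at most $\varepsilon^2$ on these teachers. Least squares on the two components has prediction error $O(\sigma^2/n)$. In the anisotropic regime, demanding calibration therefore makes prediction worse by a factor of order $\varepsilon^{-2}$.

**Summary: which causes of the dissociation are unavoidable?** Noise and limited data enter through $E_{val}/n$. Anisotropy enters only through $\chi$, and its effect saturates at $\chi=1/\delta$. The effects of the feature map and of the ridge penalty can be removed.

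## 6 Discussion

Held-out accuracy alone does not certify control. Held-out natural responses, together with the input distribution, do suffice to calibrate it, and no synthesized stimulus has to be presented. The necessary loss of accuracy is the cost of making the model's gain along its own gradient measurable.

**Limitations.** We assume that the input distribution is known, although an accurate covariance estimate suffices in the linear model (Remark 1). For nonlinear functions, Eq. 1 concerns small steps averaged over seeds, and the modes may be hard to compute. The procedure calibrates the gain and need not recover the teacher's gradient. Its output is generally not a readout of the original features. Our constants are large and unoptimized, and we have not tested the procedure on recordings.

## A The diffusion path: proofs

*Proof of Proposition 1.* *Part 1.* By dominated convergence, $e^{-tA}g$ has right derivative $-Ag$ in $H$ at $t=0$. Differentiate the squared distance to $f^\star$ and use Eq. 2.

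*Part 2.* Stationarity means $\langle w,g-f^\star\rangle=0$, so Eq. 2 gives the formula. If $w_\perp=0$, the gap vanishes. If $w_\perp\ne0$ and $H$ is finite-dimensional, the teacher $f^\star=g-w_\perp$ makes the path stationary and has $h(g)=\|w_\perp\|^2>0$.

*Part 3.* The hypothesis forces $f\ne0$. The prediction error along the path tends to $S$ as $t\to\infty$, tends to infinity as $t\to-\infty$, and is below $S$ at $t=0$. It therefore has a minimizer. The student there is nonzero, and Eq. 3 gives $h=0$. □

## B Estimation toolkit

The procedures see the teacher only through estimates of $\langle u,f^\star\rangle$. This section defines those estimates.

We write $u_{<J}$, $u_{\ge J}$ and $u_{>J}$ for projections on the indicated modes, and $\|X\|_{L^p}$ for moment norms over the sample. Multiplying $A$ by a positive constant leaves $e_{acc}$ unchanged, so we rescale $A$, $N$, $D$ and $h$ together when convenient.

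Fix $\rho,\eta>0$ and set $\omega=\eta\sqrt\rho$. A *batch* consists of $2r+1$ independent groups of $m$ samples each, with $r\ge2$ and $m\ge4\nu^2/\omega^2$. Define

$$
Y_j(u)=\langle u,f\rangle+\frac1m\sum_{i\in\text{group }j}u(\mathbf x_i)\big(y_i-f(\mathbf x_i)\big),\qquad Y(u)=\operatorname{median}_jY_j(u).
$$

Let $\xi_j(u)=Y_j(u)-\langle u,f^\star\rangle$ and $\xi(u)=Y(u)-\langle u,f^\star\rangle$. The $\xi_j$ are independent and linear in $u$. Assumption B gives

$$
\mathbb E\,\xi_j(u)^2\le\omega^2\|u\|^2/4. \tag{7}
$$

The median is not additive, but $Y(cu)=cY(u)$ for every real $c$.

**Lemma 5** (Median of means). *For fixed $u\in H$ and $x>0$,*

$$
\xi(u)^2\le\frac1{r+1}\sum_j\xi_j(u)^2,\qquad\Pr(|\xi(u)|>x)\le\Big(\frac{\omega\|u\|}x\Big)^{2r+2}.
$$

*Consequently $\mathbb E\,\xi(u)^2\le\omega^2\|u\|^2$ and $\mathbb E\,\xi(u)^4\le3\omega^4\|u\|^4$.*

*Proof.* At least $r+1$ of the numbers $|\xi_j(u)|$ are at least $|\xi(u)|$. This gives the first inequality and, with Eq. 7, the second moment. The tail bound follows from Markov's inequality, independence, and a union bound over at most $4^r$ subsets of size $r+1$. For $\|u\|=1$, the fourth moment is at most $\omega^4+\int_\omega^\infty4x^3(\omega/x)^6dx=3\omega^4$. □

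## C Calibrating an arbitrary student: proofs

We analyze the three steps separately and then combine them.

### C.1 The cut

The cut needs the correlation of every tail of $f$ with the teacher, with an error that does not grow with the number of modes. Put

$$\mu_k=\|f_{\ge k}\|^2,\qquad\Gamma_k=\langle f_{\ge k},f^\star\rangle.$$

In finite dimension both are zero past the last mode. Discarding the modes from $k$ onward changes the prediction error by $2\Gamma_k-\mu_k$.

**Lemma 6** (A cheap cut with detectable signal). *One batch determines a finite index $J\ge0$ for which the following holds. There is a random variable $W\ge0$ with $\mathbb EW\le C_0\omega^2$, where $C_0$ is universal, such that*

$$
2\Gamma_{J+1}-\mu_{J+1}\le18\rho+2W. \tag{8}
$$

*Let $u=f_{>J}/\|f_{>J}\|$, or $u=0$ if $f_{>J}=0$. If $J\ge1$ and $W<\rho$, then*

$$
\max\big(|f^\star_J|,\,|\langle u,f^\star\rangle|\big)\ge2\sqrt\rho. \tag{9}
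$$

*Proof.* *Step 1: index the modes by energy.* Let $I_k=(\mu_{k+1},\mu_k]$, an interval of length $f_k^2$. For a bounded interval $I\subset(0,\infty)$, set

$$
f_I=\sum_{k:\,f_k\ne0}\frac{|I\cap I_k|}{|I_k|}\,f_k\phi_k.
$$

This is additive in $I$. It satisfies $\|f_I\|^2\le|I|$ and $f_{(0,\mu_k]}=f_{\ge k}$.

The binary expansion of $\mu_k$ tiles $(0,\mu_k]$, up to an endpoint, by dyadic intervals with at most one of each length $2^i$, $i\in\mathbb Z$. Let $\hat\Gamma_k$ be the sum of $Y(f_I)$ over this tiling.

*Step 2: bound all errors together.* Define

$$
M(\mu)=\sum_{i:\,2^i\le\mu}\max\big\{|\xi(f_I)|:\ I\subset(0,\mu]\text{ dyadic},\ |I|=2^i\big\}.
$$

The $i$th maximum has at most $\mu2^{-i}$ terms. Lemma 5 gives

$$
\|M(\mu)\|_{L^4}\le\sum_{2^i\le\mu}(3\mu2^{-i})^{1/4}\,\omega\,2^{i/2}\le9\omega\sqrt\mu.
$$

Since also $|\langle f_I,f^\star\rangle|\le\sqrt{S|I|}$, the series defining $\hat\Gamma_k$ converges absolutely almost surely, and $|\hat\Gamma_k-\Gamma_k|\le M(\mu_k)$. The function $M$ is nondecreasing, so the moment bound implies $M(\mu)\to0$ almost surely as $\mu\downarrow0$. In infinite dimension, therefore, $\hat\Gamma_k\to0$.

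Let $W=\sup_{\mu>0}(M(\mu)-\mu/8)_+$. By monotonicity,

$$
W\le M(\omega^2)+\sum_{l\ge0}\big(M(2^{l+1}\omega^2)-2^l\omega^2/8\big)_+.
$$

For $x\ge0$ and $T>0$ we have $(x-T)_+\le x^4/T^3$. The $l$th term thus has mean at most a universal multiple of $2^{-l}\omega^2$. Hence $\mathbb EW\le C_0\omega^2$, and

$$
|\hat\Gamma_k-\Gamma_k|\le\mu_k/8+W\qquad\text{for all }k. \tag{10}
$$

*Step 3: choose the cut.* Let $J$ be the largest $k$ with $\hat\Gamma_k>\frac38\mu_k+9\rho$, and let $J=0$ if there is none. By Step 2, $J$ is finite. The inequality fails at $J+1$, and Eq. 10 then gives Eq. 8.

If $J\ge1$, then $\mu_J>0$. If also $W<\rho$, Eq. 10 gives

$$\Gamma_J\ge\mu_J/4+8\rho\ge\sqrt{8\rho\mu_J}.$$

By Cauchy–Schwarz, $\Gamma_J^2\le\mu_J\big((f_J^\star)^2+\langle u,f^\star\rangle^2\big)$. These two bounds prove Eq. 9. □

### C.2 The diffusion

Let $g_0$ be a fixed finite combination of modes with $a_k\le1$. For $t\in\mathbb R$, put

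$$
g_t=e^{-tA}g_0,\qquad D_t=D(g_t),\qquad T_t=\eta(\rho+D_t),
$$

and estimate the calibration gap by

$$
\hat h_t=D_t-Y(Ag_t)=h(g_t)-\xi(Ag_t).
$$

If $|\hat h_0|\le T_0$, set $\tau=0$. Otherwise move $t$ from zero in the direction of the sign of $\hat h_0$, and let $\tau$ be the first time at which $|\hat h_t|\le T_t$.

**Lemma 7** (Stopping at the noise level). *The time $\tau$ is finite. There are random variables $L,Z\ge0$ with $\mathbb EL\le4^{-r}\eta\rho$ and $\|Z\|_{L^2}\le2\eta$ such that:*

1. *$E_{gen}(g_t)-E_{gen}(g_0)\le L$ for all $t$ between $0$ and $\tau$;*
2. *$|\xi(Ag_t)|\le Z(\rho+D_t)$ for all $t$, and hence $|h(g_\tau)|\le(\eta+Z)(\rho+D_\tau)$.*

*Proof.* The case $g_0=0$ is trivial, so assume $g_0\neq0$.

*Step 1: change variables.* Let $Q_t=\|Ag_t\|^2$. Since $a_k\le1$ on the modes involved, $\|A^2g_t\|^2\le Q_t\le D_t$. Also $D_t'=-2Q_t$, and $D_t$ decreases from $\infty$ to $0$. For every measurable $\psi\ge0$, therefore,

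$$
\int_{\mathbb R}Q_t\,\psi(D_t)\,dt=\frac12\int_0^\infty\psi(x)\,dx. \tag{11}
$$

The right side does not depend on $g_0$ or on the spectrum.

*Step 2: the rule stops.* The function $\hat h_t$ is continuous. On the finite span involved, $|Y(Ag_t)|$ is at most a data-dependent constant times $\sqrt{D_t}$. Thus $\hat h_t\to0$ as $t\to\infty$, and $\hat h_t\to+\infty$ as $t\to-\infty$. Since $T_t\ge\eta\rho$, the rule stops in either direction.

*Step 3: prediction loss.* We have $\frac d{dt}E_{gen}(g_t)=-2h(g_t)$. During a forward run, $\hat h_t\ge T_t$, so $-h(g_t)\le|\xi(Ag_t)|-T_t$. During a backward run the same bound holds for $+h(g_t)$. Part 1 follows with

$$
L=2\int_{\mathbb R}\big(|\xi(Ag_t)|-T_t\big)_+\,dt.
$$

Now $T_t\ge2\eta\sqrt{\rho D_t}\ge2\omega\sqrt{Q_t}$. For $x\ge T_t$, Lemma 5 therefore gives

$$\Pr(|\xi(Ag_t)|>x)\le4^{1-r}\omega^4Q_t^2/x^4.$$

Integrate over $x\ge T_t$, use $Q_t^2\le Q_tD_t$, and apply Eq. 11:

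$$
\mathbb EL\le\frac{4^{1-r}\omega^4}{3\eta^3}\int_0^\infty\frac{x\,dx}{(\rho+x)^3}=\frac{4^{1-r}}6\,\eta\rho\le4^{-r}\eta\rho.
$$

*Step 4: noise along the whole path.* For a single group $j$, let $X_t=\xi_j(Ag_t)/(\rho+D_t)$. Then

$$
X_t'=\frac{-\xi_j(A^2g_t)+2Q_tX_t}{\rho+D_t}.
$$

Eq. 7 and Step 1 give

$$
\|X_t\|_{L^2}\le\frac{\omega\sqrt{Q_t}}{2(\rho+D_t)},\qquad\|X_t'\|_{L^2}\le\frac{3\omega\sqrt{Q_t}}{2(\rho+D_t)}.
$$

Since $X_t\to0$ as $t\to\infty$, we have $\sup_tX_t^2\le2\int_{\mathbb R}|X_tX_t'|\,dt$. By Cauchy–Schwarz and Eq. 11,

$$
\mathbb E\sup_tX_t^2\le\frac{3\omega^2}4\int_0^\infty\frac{dx}{(\rho+x)^2}=\frac34\eta^2.
$$

Set $Z=\sup_t|\xi(Ag_t)|/(\rho+D_t)$. The first inequality of Lemma 5 gives $\mathbb EZ^2\le\frac32\eta^2$. Finally, $|h(g_\tau)|\le T_\tau+|\xi(Ag_\tau)|$, which proves part 2. □

### C.3 The anchor

Lemma 7 controls the gap relative to $\rho+D$. The anchor supplies a predicted gain of at least $\rho$, which turns this into a bound on the slope.

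Fix $J\ge1$ and rescale so that $a_J=1$. Fix $u$ supported on the modes above $J$, with $\|u\|\le1$. The operator $A^{-1}$ is a contraction on those modes.

**Lemma 8** (A component with measurable gain). *One batch determines $g^{hi}$, supported on the modes from $J$ onward, with $Ag^{hi}\in H$ and $D(g^{hi})\ge\rho$. There is a random variable $\zeta\ge0$ with $\|\zeta\|_{L^2}\le3\omega$ such that*

$$
\frac{|h(g^{hi})|}{D(g^{hi})}\le\frac\zeta{\sqrt\rho}+\mathbf 1_{\mathcal F},\qquad\|g^{hi}-f^\star_{\ge J}\|^2\le\|f^\star_{>J}\|^2+(3\sqrt\rho+\zeta)^2, \tag{12}
$$

*where $\mathcal F$ is the event that both $|Y(\phi_J)|<\sqrt\rho$ and $|Y(u)|<\sqrt\rho$.*

*Proof.* *Step 1: choose a direction.* Put $p=Y(\phi_J)$, and $q_l=2^{-l}Y(A^{-l}u)$ for $l\ge0$. Define

$$
\zeta=|\xi(\phi_J)|+\zeta',\qquad\zeta'=\sup_{l\ge0}2^{-l}|\xi(A^{-l}u)|.
$$

Bounding the squared supremum by a sum gives $\mathbb E\zeta'^2\le\frac43\omega^2$. Hence $\|\zeta\|_{L^2}\le3\omega$. Likewise $\mathbb E\sum_lq_l^2<\infty$, so $|q_l|$ almost surely attains its maximum. Let $l$ be the first maximizer, and write $q=q_l$.

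*Step 2: define the anchor.* Set $g^{hi}=\theta\phi_J+A^{-1}v$, where $\theta$ and $v$ are chosen as follows. We use $\operatorname{sgn}0=1$.

- **Case (a): $|p|\ge\sqrt\rho$.** Take $\theta=p$ and $v=0$.
- **Case (b): $|p|<\sqrt\rho\le|q|$.** Take $v=(\rho/q)\,2^{-l}A^{-l}u$, so that $\|v\|\le\sqrt\rho$. Put $\kappa=\rho-\langle v,A^{-1}v\rangle\in[0,\rho]$. Take $\theta=\frac12\big(p+\operatorname{sgn}(p)\sqrt{p^2+4\kappa}\big)$, which solves $\theta(\theta-p)=\kappa$.
- **Case (c): $|p|,|q|<\sqrt\rho$.** Take $\theta=\operatorname{sgn}(p)\sqrt\rho$ and $v=0$. This case implies $\mathcal F$, because $|Y(u)|=|q_0|\le|q|$.

In every case $|\theta-p|\le\sqrt\rho$. In case (b), this follows from $|\theta-p|\le|\theta|$ and $\kappa\le\rho$. In that case, homogeneity of $Y$ and maximality of $|q|$ also give

$$
Y(v)=\rho,\qquad|\xi(v)|\le\sqrt\rho\,\zeta',\qquad|Y(A^{-1}v)|\le2\rho,\qquad|\xi(A^{-1}v)|\le2\sqrt\rho\,\zeta'. \tag{13}
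$$

*Step 3: calibration.* In case (a), $D=p^2\ge\rho$ and $h=p\,\xi(\phi_J)$. In case (b),

$$
D=\theta^2+\rho-\kappa=\theta p+\rho\ge\rho,\qquad N=\theta f_J^\star+\langle v,f^\star\rangle=D-\theta\xi(\phi_J)-\xi(v).
$$

Both $|\theta|$ and $\sqrt\rho$ are at most $\sqrt D$. Thus $|h|\le\zeta\sqrt D$ in cases (a) and (b). In case (c), $D=\rho$ and

$$|h|=|\theta(\theta-p)+\theta\xi(\phi_J)|\le\rho+\sqrt\rho\,\zeta.$$

This proves the first bound in Eq. 12.

*Step 4: prediction.* On mode $J$, we have $(\theta-f_J^\star)^2\le(\sqrt\rho+\zeta)^2$. Above $J$, either $v=0$ or Eq. 13 applies. In both cases,

$$
\|A^{-1}v-f^\star_{>J}\|^2-\|f^\star_{>J}\|^2\le\|v\|^2+2|\langle A^{-1}v,f^\star\rangle|\le5\rho+4\sqrt\rho\,\zeta.
$$

The two bounds sum to at most $(3\sqrt\rho+\zeta)^2$. □

### C.4 Assembly

*Proof of Theorem 2.* Set $\rho=\delta/28$ and $\eta=c_1\varepsilon$, where $c_1$ is a small universal constant. Use two independent batches with $r=2$ and $m=\lfloor n/10\rfloor$. For large enough $C$, Eq. 5 ensures $m\ge\max(1,4\nu^2/\omega^2)$.

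*Step 1: the procedure.* Obtain $J$ and $u$ from the first batch by Lemma 6. If $J=0$, return $g=0$. Otherwise, condition on the first batch and rescale so that $a_J=1$. On the second batch, apply Lemma 7 with $g_0=f_{<J}$ and Lemma 8 with the vector $u$. Return

$$g=g_\tau+g^{hi}.$$

When $J=0$, set $L=Z=\zeta=0$ and let $\mathcal F$ be empty. The moment bounds of both lemmas then hold unconditionally.

*Step 2: prediction.* If $J\ge1$, split the prediction error into the modes below $J$ and the rest. Note that

$$\|f^\star_{>J}\|^2-\|f_{>J}-f^\star_{>J}\|^2=2\Gamma_{J+1}-\mu_{J+1}.$$

Lemma 7 and Eqs. 8 and 12 therefore give

$$
\ell(g)\le L+(3\sqrt\rho+\zeta)^2+18\rho+2W.
$$

For $J=0$, the same bound follows directly from Eq. 8. If $c_1$ is small enough,

$$
\mathbb E\,\ell(g)\le\rho\big(\eta+9(1+\eta)^2+18+2C_0\eta^2\big)\le28\rho=\delta.
$$

*Step 3: failures are rare.* If $J=0$, then

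$$28\rho\le S-E_{gen}(f)=2\Gamma_1-\mu_1\le18\rho+2W,$$

so $W\ge\rho$. By Markov's inequality, $\Pr(W\ge\rho)\le C_0\eta^2$.

If $W<\rho$, then $J\ge1$. By Eq. 9, one of $\phi_J$ and $u$ has inner product at least $2\sqrt\rho$ in absolute value with the teacher. Which one it is does not depend on the second batch. The event $\mathcal F$ requires an error above $\sqrt\rho$ on that vector. By Lemma 5, this has conditional probability at most $\eta^2$. Thus $\mathcal B=\{J=0\}\cup\mathcal F$ has probability at most $(C_0+1)\eta^2$.

*Step 4: control.* Suppose $J\ge1$. The two components of $g$ occupy disjoint modes, so both $h$ and $D$ add. In particular, $D(g)=D_\tau+D(g^{hi})\ge D_\tau+\rho$. Lemmas 7 and 8 give

$$
\sqrt{e_{acc}(g)}\le\eta+Z+\zeta/\sqrt\rho+\mathbf 1_{\mathcal B}.
$$

This also holds when $J=0$. The right side has $L^2$ norm at most $(6+\sqrt{C_0+1})\,\eta$, which is at most $\varepsilon$ for small $c_1$. □

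*Proof of Corollary 3.* Let $C'$ be the constant of Theorem 2. Apply that theorem with $\nu^2=3E_{val}$, $\varepsilon^4=6C'E_{val}/(nS)$ and $\delta=S\varepsilon^2$. The assumed lower bound on $n$ gives $n\ge2C'$ and $\varepsilon^2\le R^2_{gen}$. These imply Eq. 5 and $E_{gen}(f)\le S-\delta$. □

**Remark 1** (Estimated covariance). In the linear Gaussian model, let $\tilde\Sigma$ be independent of the labeled sample, with $(1-\gamma)\tilde\Sigma\preceq\Sigma\preceq(1+\gamma)\tilde\Sigma$ and $\gamma\le1/10$. Suppose $E_{gen}(f)\le S/2$ and $\delta\le S/3$. Run the procedure with the inner product defined by $\tilde\Sigma$. This leaves $N$ and $D$ unchanged, and the explained variance of $f$ is still at least $S/3$.

Each $\xi_j(u)$ acquires the bias $u^\top(\Sigma-\tilde\Sigma)(\beta^\star-\hat\beta)$, which is at most $2\gamma\|u\|\sqrt{E_{gen}(f)}$ in absolute value. The proofs use only linearity, independence and Eq. 7, and none of these requires unbiasedness. They therefore apply, with a larger $C$, if $\gamma^2E_{gen}(f)\le c\,\delta\varepsilon^2$ for a small universal $c$. Converting back to the norm of $\Sigma$ gives $\mathbb E\,e_{acc}(g)\le\varepsilon^2$ and $\mathbb E\,\ell(g)\le2\delta+3\gamma E_{gen}(f)$.

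## D The optimal trade-off: proofs

We prove the two sides of Eq. 6. Throughout, rescale so that $a_d=1$ and $a_1=1/\chi$. Every admissible triple satisfies Assumption B with $\nu^2=3E_{val}$.

### D.1 Upper bound

If $\chi\delta\ge1$, then $n_0\ge E_{val}/(2\delta\varepsilon^2)$. Theorem 2 gives the bound, since $S-E_{gen}(f)\ge1/2\ge\delta$.

Suppose now that $\chi\delta<1$. The conditioning of $\Sigma$ then keeps $D$ large, and no anchor is needed.

*Step 1: the procedure.* Set

$$
\rho=1/\chi,\qquad\eta=\varepsilon/2340,\qquad r=2+\Big\lceil\log_4\Big(1+\frac\varepsilon{\chi\delta}\Big)\Big\rceil.
$$

Apply Lemma 7 with $g_0=f$. Return $g=g_\tau$ if $\|g_\tau\|\ge1/8$, and $g=0$ otherwise.

Since $D_t\ge\rho\|g_t\|^2$, we have $\rho+D_t\le65D_t$ whenever $\|g_t\|\ge1/8$. If the output is $g_\tau$, it follows that $\ell(g)\le L$ and $\sqrt{e_{acc}(g)}\le65(\eta+Z)$.

*Step 2: the zero output.* Admissibility gives $\|f\|>1/8$ and $\|f\|^2\le3S$. The norm $\|g_t\|$ decreases in $t$. If the output is zero, then $\tau>0$, and some $t_0\in(0,\tau)$ has $\|g_{t_0}\|=1/8$. At that time,

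$$
E_{gen}(g_{t_0})-E_{gen}(f)\ge(\sqrt S-1/8)^2-S/2\ge S/4.
$$

Thus $L\ge S/4$, and $\ell(0)\le S\le4L$.

On $[0,t_0]$ we also have $-h(g_t)\le|\xi(Ag_t)|\le65ZD_t$. Since $\int_0^\infty D_t\,dt=\|f\|^2/2$, integrating gives

$$S/4\le65Z\|f\|^2\le195ZS.$$

Hence $\sqrt{e_{acc}(0)}=1\le780Z$.

*Step 3: conclusion.* In both cases, $\ell(g)\le4L$ and $\sqrt{e_{acc}(g)}\le780(\eta+Z)$. Lemma 7 gives

$$\mathbb E\,\ell(g)\le4^{1-r}\eta/\chi\le\delta,\qquad\mathbb E\,e_{acc}(g)\le(2340\,\eta)^2=\varepsilon^2.$$

The procedure uses $(2r+1)\lceil12E_{val}\chi/\eta^2\rceil$ samples. Since $n_0\ge\max\big(1,E_{val}\chi/(2\varepsilon^2)\big)$, this proves the upper bound. □

### D.2 Lower bound

We construct two nearby teachers such that no accurate student is calibrated for both. Fix any procedure that satisfies Eq. 4 with $n$ samples for all admissible triples.

*Step 1: two teachers.* Let $b=6\sqrt{\delta+1/\chi}$ and $\Delta=60\varepsilon b\le b$. Take $\sigma^2=E_{val}/2$ and

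$$
f=f^{\star(0)}=\phi_1+b\,\phi_d,\qquad f^{\star(1)}=f+\Delta\,\phi_d.
$$

Both teachers have $S\ge1$. Under the second, $E_{gen}(f)=\Delta^2\le(b+\Delta)^2/4\le S/2$. Moreover, $\Delta^2=360^2E_{val}/n_0\le E_{val}/2$ once $C\ge2\cdot360^2$. Both triples are therefore admissible.

Write $N_i$ for the true gain under teacher $i$, and $\mathbb P_i$ for the joint law of the sample and the procedure's randomness.

*Step 2: no accurate student is calibrated for both.* Define

$$
\Omega=\big\{g:\ \|g-f\|\le b/2,\ \ |1-N_0(g)/D(g)|\le3\varepsilon\big\}.
$$

For $g\in\Omega$, we have $\langle g,\phi_d\rangle\ge b/2$. We also have $D(g)/2\le N_0(g)\le\sqrt{D(g)D(f)}$, so $D(g)\le4(1/\chi+b^2)\le5b^2$. Consequently,

$$
\frac{N_1(g)-N_0(g)}{D(g)}=\frac{\Delta\langle g,\phi_d\rangle}{D(g)}\ge\frac\Delta{10b}=6\varepsilon.
$$

Every $g\in\Omega$ thus has control error at least $9\varepsilon^2$ under teacher 1. By Markov's inequality, $\mathbb P_1(g\notin\Omega)\ge8/9$.

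*Step 3: the output usually lies in $\Omega$ under teacher 0.* Under this teacher, $\ell(g)=\|g-f\|^2$. Markov's inequality gives

$$\mathbb P_0(g\notin\Omega)\le4\delta/b^2+1/9\le2/9.$$

The set $\Omega$ also contains the ball of radius $\varepsilon b$ around $f$. Indeed, on that ball $\sqrt{D(g)}\ge b/2$, and

$$|D(g)-N_0(g)|\le\|Ag\|\,\varepsilon b\le\sqrt{D(g)}\,\varepsilon b\le2\varepsilon D(g).$$

Hence $\mathbb P_0(g\notin\Omega)\le\delta/(\varepsilon b)^2$ as well. Combining the two estimates,

$$
\mathbb P_0(g\notin\Omega)\le\frac1K,\qquad K:=\max\Big(\frac92,\ \frac{36\varepsilon^2}{\chi\delta}\Big)\ge2+\frac{\varepsilon^2}{\chi\delta}.
$$

*Step 4: compare the laws.* The inputs have the same law under both teachers, and the noise is Gaussian. Therefore

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac{n\Delta^2}{2\sigma^2}=\frac{360^2\,n}{n_0}.$$

The data-processing inequality, applied to the event $\{g\notin\Omega\}$, gives

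$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\tfrac89\log K-\log2\ge\tfrac25\log K.
$$

This proves the lower bound in Eq. 6 and completes the proof of Theorem 4. □

**Remark 2** (Nonlinear teachers need no anisotropy). Apart from the ball inclusion, the argument in App. D.2 holds under Assumption A for any two modes with eigenvalue ratio $\chi$, with $K=9/2$. For uniform inputs on the cube, take the modes $\sqrt2\cos(\pi x_1)$ and $\sqrt2\cos(\pi kx_1)$ with $k^2\ge1/\delta$. Assumption B holds with $\nu^2=\sigma^2+2\Delta^2$, and the lower bound is of order $\nu^2/(\delta\varepsilon^2)$. For nonlinear teachers, the sample size in Theorem 2 is thus optimal even when the input covariance is isotropic.
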